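# Escaping Time-varying Saddle Points in Zeroth-order Optimization: Two-point Estimators Attain the Convex Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-point zeroth-order methods are used when the objective changes too quickly for a whole gradient to be estimated. For convex losses, two evaluations per round give regret $O(\sqrt{dT})$ in dimension $d$, however the losses vary. For nonconvex losses, two-point methods are known to escape the saddle points of a fixed function, but a time-varying saddle can trap them forever. We give a method that cannot be trapped in this way. For any sequence of nonconvex losses with $\rho$-Lipschitz Hessians and gradients bounded by $G$ on a ball of radius $r$, its regret against the best point of that ball is
$$\tilde O\big(Gr\sqrt{dT}+\rho r^3T\big)$$
with high probability. It uses $\tilde O(d)$ memory and two evaluations per round for polynomials of bounded degree and for analytic losses. Four evaluations suffice in general. The first term is optimal already for quadratics, and the second is unavoidable in general. The main tool is a deterministic theorem on products of noncommuting matrices: an explicit set of polylogarithmically many complex step sizes detects every time-varying saddle.

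## 1 Introduction

A two-point estimator measures one directional derivative from two function values. Its main advantage over a full finite-difference gradient is that the function only has to stay fixed for two evaluations. In the convex case this advantage is well understood. The loss may change arbitrarily in each round, and the optimal regret is still of order $\sqrt{dT}$ (Duchi et al., 2015; Shamir, 2017).

Ren, Tang and Li (2023) brought two-point estimators to the problem of escaping saddle points, with time-varying systems as a leading motivation. They showed that perturbed gradient descent with $m$ two-point estimates per step leaves a saddle of curvature $-\psi$ in $\tilde O(dL^2/(m\psi^2))$ steps, where $L\ge1$ bounds the Hessian. Their theorem concerns a single fixed function.

This restriction matters. We show in Proposition 1 that their algorithm can remain forever near a point that is a strict saddle of every loss and also of the average loss. The usual cure for time-varying Hessians is matrix multiplicative weights. That method needs an estimate of a $d\times d$ matrix in every round, whereas a two-point estimator supplies one number. This leaves the following question.

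<p align="center"><b>When the loss changes arbitrarily in every round, can two-point estimators exploit negative curvature as efficiently as they exploit gradients?</b></p>

**Our Contribution.** We show that they can, up to logarithmic factors. With $2m$ evaluations per round, our algorithm competes with the best point of a ball at the convex rate $\sqrt{dT/m}$, plus the third-order Taylor error (Theorem 1). For indefinite quadratics that error vanishes. Consequently, an arbitrarily time-varying saddle can be escaped within the time that Ren, Tang and Li obtain for a fixed one (Corollary 1). We also prove matching lower bounds (Theorem 2).

| Work | Losses | Feedback per round | Guarantee |
|---|---|---|---|
| Shamir (2017) | convex, varying | 2 values | regret $O(\sqrt{dT})$ |
| Ren et al. (2023) | nonconvex, fixed | $2m$ values | escape time $\tilde O(dL^2/(m\psi^2))$ |
| Kotłowski and Neu (2019) | quadratic forms, varying | 1 value | regret $\tilde O(d^{3/2}\sqrt T)$ |
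| arXiv:2612.21107 | quadratic forms, varying | exact gradient | regret $\tilde O(\sqrt T)$ |
| Theorem 1 | nonconvex, analytic, varying | 2 values | regret $\tilde O(\sqrt{dT}+\rho T)$ |
| Theorem 1 | nonconvex, varying | $2m\ge4$ values | regret $\tilde O(\sqrt{dT/m}+\rho T)$ |

*Table 1: Selected guarantees, with $G=r=1$ in the regret bounds.*

*Related Work.* Appendix A discusses earlier results and credits the ideas that we borrow.

## 2 Problem Setup

Let $d\ge2$, $1\le m\le d$, $T\ge3$ and $\delta\in(0,1/2)$. Write $\mathbb B(r)$ for the Euclidean ball of radius $r$ about the origin.

The losses $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ are fixed in advance and unknown. As in Shamir (2017), in round $t$ the learner chooses a point $x_t$ and $2m$ query points. It pays $f_t(x_t)$ and observes $f_t$ at the query points. It can never query $f_t$ again.

**Assumption 1.** Each $f_t$ is twice differentiable, its Hessian is $\rho$-Lipschitz in operator norm, and $\|\nabla f_t\|\le G$ on $\mathbb B(r)$.

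No relation between different losses is assumed.

**Definition 1 (Regret).** $\operatorname{Reg}(r)=\sum_t f_t(x_t)-\min_{x\in\mathbb B(r)}\sum_t f_t(x)$.

The problem is unconstrained, so $x_t$ may leave $\mathbb B(r)$. Our algorithm stays in $\mathbb B(O(r\sqrt{\log T}))$. By recentering each loss, the origin may be replaced by any reference trajectory fixed in advance.

**Definition 2 (Smoothness factor).** Let $p\ge2$ be an integer. Let $G_p$ be such that, for all $t$ and $y\in\mathbb B(r)$, some polynomial $\pi:\mathbb R\to\mathbb R^d$ of degree less than $p$ satisfies $\|\nabla f_t(\tau y)-\pi(\tau)\|\le G_p|\tau|^p$ on $[-1,1]$. Put
$$\Lambda=1\quad\text{if }m\ge2,\qquad \Lambda=p^3\max\big\{1,(G_p\sqrt T/G)^{1/p}\big\}\quad\text{if }m=1 .$$

Three cases illustrate the factor for $m=1$.

- For polynomials of degree at most $p$, we have $G_p=0$ and $\Lambda=p^3$.
- Call the losses *analytic* if each $\nabla f_t$ extends holomorphically, with norm at most $G$, to the complex ball of radius $2r$. Cauchy's estimates give $G_p\le G$ for every $p$. Taking $p=\lceil\log T\rceil$ gives $\Lambda=O(\log^3T)$.
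- Assumption 1 alone gives $G_2=\rho r^2/2$.

The basic routine works with unknown real symmetric $n\times n$ matrices $A_t$, which it sees only through probes. We write $\|\cdot\|_{\psi_1}$ for the subexponential norm.

**Definition 3 (Probe).** A sequence $(A_t)$ *admits probes of size $s$* if $\|A_t\|\le s$ and the following holds. In round $t$, for any real $v$ with $\|v\|\le1$, one can draw a fresh random vector $g$ such that
$$\|\mathbb Eg-A_tv\|\le s/\sqrt{mT},\qquad \|u^\top g\|_{\psi_1}\le s\ \text{ for all unit vectors }u .$$

For an integer $\ell\ge2$, define the set of step sizes
$$\mathcal Z_\ell=\Big\{1-\frac{k}{2\ell}+\frac{\mathrm i\,j}{64\ell^2}\ :\ k,j\in\mathbb Z,\ 1\le k\le\ell,\ |j|\le64\ell^2(3\ell+1)\Big\}.$$
Each element satisfies $\frac12\le\operatorname{Re}z\le1$ and $|z|\le5\ell$. Let $z_1,\dots,z_J$ list every element **twice**, so that $J=O(\ell^4)$. With large absolute constants $C_1,C_2,C_3$, set
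$$\ell=\lceil C_1\log(nT/\delta)\rceil,\qquad R=2^\ell,\qquad \nu=\frac{C_2Js}{\sqrt m},\qquad \eta=\frac1{C_3\ell^2\nu\sqrt{JnT}} .$$

> **Algorithm 1: Bank of perturbed gradient iterations**
>
> Start from $w=(w_1,\dots,w_J)=0\in(\mathbb C^n)^J$. In each round:
>
> 1. Put $N=(1+\|w\|^2)^{1/2}$. Output $V=N^{-2}\sum_j\operatorname{Re}(z_j)\operatorname{Re}(w_jw_j^*)$.
> 2. Draw $j\in[J]$ and $\omega\in\{1,\mathrm i\}$ uniformly. Probe $\operatorname{Re}(\bar\omega w_j)/N$ to get $g$. Form the vector with block $j$ equal to $2J\omega g$ and all other blocks zero. Let $\hat g$ be the average of $m$ independent such vectors.
> 3. For every $j$, set $w_j\leftarrow w_j-\eta z_jN(\hat g_j+Y_j)$. All real and imaginary coordinates of the $Y_j$ are independent $\mathcal N(0,\nu^2)$.
> 4. If $1+\|w\|^2>R$, *reset* $w$ to $0$.

Note that $V\succeq0$ and $\operatorname{tr}V\le1$.

We describe the full method after rescaling to $G=r=1$. Let $n=d+1$, with coordinates numbered from $0$. Put $b_t=\nabla f_t(0)$, $H_t=\nabla^2f_t(0)$ and
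$$A_t=\frac12\begin{pmatrix}0&b_t^\top\\ b_t&H_t\end{pmatrix},\qquad q_t(x)=b_t^\top x+\tfrac12x^\top H_tx=(1,x)^\top A_t(1,x).$$

> **Algorithm 2: Zeroth-order boosted bank**
>
> Keep $K=\lceil36\log T\rceil$ copies of Algorithm 1. In round $t$, let $V_t^k$ be the current output of copy $k$.
>
> 1. Put $X_t^0=e_0e_0^\top$ and $X_t^k=(1-(V_t^k)_{00})X_t^{k-1}+V_t^k$ for $k=1,\dots,K$.
> 2. Play a random $x_t$ with $\mathbb E(1,x_t)(1,x_t)^\top=X_t^K$, as in Lemma 5.
> 3. Draw $k=k_t$ uniformly from $[K]$. Advance only copy $k$, on the matrix
> $$A_t^k=A_t-\langle A_t,X_t^{k-1}\rangle\, e_0e_0^\top .$$
> Use $\max\{1,\lfloor m/2\rfloor\}$ probes, built from two-point differences as in Lemma 7.

**Theorem 1 (Main result, informal version of Theorem 3).** Under Assumption 1, with probability at least $1-\delta$,
$$\operatorname{Reg}(r)=\tilde O\Big(\Lambda\,Gr\sqrt{dT/m}+\rho r^3T\Big),$$
where $\tilde O$ hides powers of $\log(dT/\delta)$.

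**Corollary 1 (Escape).** Suppose also that $\rho>0$, each $\nabla f_t$ is $L$-Lipschitz, and $\|\nabla f_t(0)\|\le G_0$. Suppose that $\bar f=\frac1T\sum_tf_t$ satisfies $\lambda_{\min}(\nabla^2\bar f(0))\le-\psi<0$. Take $r=c\psi/(\rho\log^{3/2}T)$ for a small absolute constant $c$, and take $G=G_0+Lr$. If
$$T\ge\tilde\Omega\Big(\frac{\Lambda^2d}{m}\Big(\frac L\psi+\frac{G_0\rho}{\psi^2}\Big)^2\Big),$$
then $\frac1T\sum_tf_t(x_t)\le\bar f(0)-\psi r^2/4$ with probability at least $1-\delta$.

**Theorem 2 (Lower bounds).** There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $T\le e^{cd}$. Consider any randomized learner that plays in $\mathbb B(cd^{1/4}r)$ and may query anywhere.

(a) Some sequence of quadratic forms satisfying Assumption 1 forces
$$\mathbb E\operatorname{Reg}(r)\ge cGr\min\big\{T,\sqrt{dT\log d/m}\big\}.$$

(b) If $\rho r^2\le G$, some sequence satisfying Assumption 1 forces $\mathbb E\operatorname{Reg}(r)\ge c\rho r^3T$.

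*Remark 1.* Algorithm 2 is among the learners covered by Theorem 2 when $\log T\le c'\sqrt d$. In that range, with $T\ge d/m$, the two theorems determine the minimax regret up to logarithms in two cases. The first is Assumption 1 with $m\ge2$ and $\rho r^2\le G$. The second is indefinite quadratics with any $m\ge1$.

**Comparison to gradient-based methods.** With exact gradients and homogeneous quadratic losses, our problem is the online eigenvector problem. Its regret is of order $\sqrt{T\log d}$, and a nearly optimal rate was recently achieved in linear memory with a random step size (arXiv:2612.21107). Theorem 1 needs only function values and allows linear and higher-order terms. Its step sizes are deterministic, and it holds with high probability.

**Comparison to existing zeroth-order methods.** Suppose $G_0\le\epsilon$ and $\psi\ge\sqrt{\rho\epsilon}$, as at an $\epsilon$-saddle point. When $\Lambda=\tilde O(1)$, Corollary 1 gives a decrease of $\tilde\Omega(\psi^3/\rho^2)$ within $\tilde O(dL^2/(m\psi^2))$ rounds. These are the decrease and the escape time of Ren et al. (2023). Here, however, the loss may be replaced after every round, and only the average needs to have negative curvature.

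## 3 Proof strategy and key challenges in the time-varying setting

The analysis of Algorithm 1 has two parts. Each reset certifies that the loss has decreased (Section 3.1). A stretch without resets certifies that little decrease was available (Section 3.2). Section 3.3 turns the resulting guarantee into a regret bound.

### 3.1 Showing function decrease when the iterates grow

**Challenge.** A direction that was good in the past may be useless now. The learner therefore cannot find a direction first and use it afterwards. It must profit while the direction is being amplified.

**High-level proof outline.** The output $V_t$ is chosen so that the first-order change in $\log(1+\|w\|^2)$ is $-2\eta\langle A_t,V_t\rangle$. The total effect of noise on this potential is at most $1$. Each reset therefore accounts for a decrease of about $(\log R)/(2\eta)$ in the cumulative loss (Lemma 3).

### 3.2 Making progress near time-varying saddle points

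**Challenge.** Near the origin, gradient descent multiplies its state by an ordered product of the matrices $I-\eta H_t$. The comparator sees only the sum of the $H_t$. The product can contract even though the sum has a large negative eigenvalue.

**Proposition 1.** There are absolute constants $c,C>0$ such that, for every $\eta\le cm/d$, some periodic sequence of quadratic forms with $\|H_t\|\le2$ has the following two properties.

- Every $H_t$ has an eigenvalue below $-0.04$, and so does the average over a period.
- Let $x_1=0$ and $x_{t+1}=x_t-\eta(g_t+Y_t)$, where $g_t$ is the $m$-batch Gaussian two-point estimator and $Y_t\sim\mathcal N(0,\varsigma^2I/d)$. Then $\mathbb E\|x_t\|^2\le C\eta\varsigma^2$ for all $t$.

**High-level proof outline.** (i) If no reset occurs during a stretch of rounds, then the *noiseless* products are bounded on every subinterval, at every step size in the bank (Lemma 4). (ii) Such boundedness forces the sum of the matrices to be almost positive semidefinite.

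Step (ii) is the following deterministic result. Given matrices $B_t$ and an interval $\mathcal I=\{a,\dots,b\}$, write $M_{\mathcal I}(z)=(I-zB_b)\cdots(I-zB_a)$.

**Proposition 2.** Let $\ell\ge2$ and $R=2^\ell$. Let $B_1,\dots,B_{T'}$ be real symmetric, with $T'\le R$ and $\sum_t\|B_t\|^2\le(5\ell)^{-2}$. If $\|M_{\mathcal I}(z)\|\le R$ for every interval $\mathcal I$ and every $z\in\mathcal Z_\ell$, then
$$\lambda_{\min}\Big(\sum_tB_t\Big)\ge-8\log R .$$

**Key technical challenge.** The polynomial $M_{\mathcal I}$ can have degree $T$, and we control it at only $O(\ell^4)$ points. A general polynomial of that degree could vanish at all of them and be huge in between.

**Our solution.** We induct on the length of the interval. Doubling the length at worst squares the bound, from $R^3$ to $R^6$. An analytic function bounded by $R^6$ is determined accurately enough by only $\log_2R$ nearby values. Interpolation thus restores the bound $R^3$ on a slightly smaller region. Only $\log_2T$ doublings are needed.

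The two parts combine as follows.

**Proposition 3.** Let $m\le n$. Suppose that a deterministic sequence of at most $T$ matrices admits probes of size $s$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\sum_t\langle A_t,V_t\rangle\le\frac1{18}\lambda_{\min}\Big(\sum_tA_t\Big)+C\ell^9s\sqrt{nT/m}.$$

### 3.3 From a constant fraction of the decrease to all of it

Proposition 3 secures a constant fraction of the available decrease. In Algorithm 2, copy $k$ works on the regret left over by the copies before it, so the regret contracts geometrically. Information flows only from earlier copies to later ones. Each copy therefore faces matrices that do not depend on its own randomness.

## 4 Conclusion

Two-point estimators can exploit the negative curvature of arbitrarily varying losses at the convex rate, up to logarithms. Several questions remain open.

- With exactly two evaluations and only a Lipschitz Hessian, $\Lambda$ can be of order $T^{1/4}$. We do not know whether this loss is necessary.
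- Our plays can exceed the comparator's radius by a factor $O(\sqrt{\log T})$. We do not prove the same rate when they must stay in the ball.
- The result concerns losses fixed in advance, and it charges the played point rather than the query points.
- The logarithmic factors are large, and we have not tested the method numerically.

## References

- Z. Allen-Zhu and Y. Li (2017). Follow the compressed leader. *ICML*.
- F. Bach and V. Perchet (2016). Highly-smooth zero-th order online optimization. *COLT*.
- A. Beygelzimer, E. Hazan, S. Kale and H. Luo (2015). Online gradient boosting. *NeurIPS*.
- M. Blanchard, D. Ostrovskii and A. Saha (2026). Bandit PCA with minimax optimal regret. arXiv:2607.10936.
- Y. Carmon, J. Duchi, A. Sidford and K. Tian (2019). A rank-1 sketch for matrix multiplicative weights. *COLT*.
- J. Duchi, M. Jordan, M. Wainwright and A. Wibisono (2015). Optimal rates for zero-order convex optimization. *IEEE Trans. Inf. Theory*.
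- K. Eldowa and P. Gaillard (2026). Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965.
- D. Garber (2023). From Oja's algorithm to the multiplicative weights update method with applications. arXiv:2310.15559.
- E. Hazan, K. Singh and C. Zhang (2017). Efficient regret minimization in non-convex games. *ICML*.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan (2017). How to escape saddle points efficiently. *ICML*.
- W. Kotłowski and G. Neu (2019). Bandit principal component analysis. *COLT*.
- B. Polyak and A. Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*
- Z. Ren, Y. Tang and N. Li (2023). Escaping saddle points in zeroth-order optimization: the power of two-point estimators. *ICML*; arXiv:2209.13555.
- A. Roy, K. Balasubramanian, S. Ghadimi and P. Mohapatra (2019). Multi-point bandit algorithms for nonstationary online nonconvex optimization. arXiv preprint.
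- O. Shamir (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*.
- M. Simchowitz, A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- D. Sutter, M. Berta and M. Tomamichel (2017). Multivariate trace inequalities. *Commun. Math. Phys.*
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- M. Warmuth and D. Kuzmin (2006). Online variance minimization. *COLT*.
- Linear regret for Oja's algorithm under oblivious rank-one rewards (2026). arXiv:2612.14446.
- Nearly optimal online PCA with linear memory (2026). arXiv:2612.21107.

## Appendix A. Related Work

**Online nonconvex optimization.** The local regret of Hazan et al. (2017) has a second-order version, but their algorithms query past losses again. Roy et al. (2019) obtain second-order guarantees from bandit feedback under a bound on the variation of the losses. Eldowa and Gaillard (2026) study two-point feedback in a nonparametric setting. Kotłowski and Neu (2019) and Blanchard et al. (2026) study quadratic forms with one evaluation per round. We know of no earlier $\tilde O(\sqrt{dT})$ bound for arbitrary indefinite losses with two-point feedback.

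**Online eigenvector learning.** Matrix multiplicative weights (Warmuth and Kuzmin, 2006) and its sketches (Allen-Zhu and Li, 2017; Carmon et al., 2019) use the sum of all past matrices. Garber (2023) conjectured that Oja's iteration fails for every fixed step size. A counterexample based on an elliptic product of three positive definite matrices appears in arXiv:2612.14446. Proposition 1 is the same mechanism, applied to the two-point iteration. The closest positive result is arXiv:2612.21107, which runs Oja's iteration with one random step size and exact matrix–vector products.

**Borrowed ideas.**

- Isotropic perturbation, and the alternative between improving and staying localized, come from the line of work of Jin et al. (2017) and Ren et al. (2023).
- Sutter et al. (2017) compare a sum of Hermitian matrices with an ordered product by making a scalar parameter complex. The last step of the proof of Proposition 2 uses this idea. To our knowledge, the induction that reduces the parameter to a small fixed set is new.
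- Algorithm 2 is in the spirit of online boosting (Beygelzimer et al., 2015).
- The Legendre kernels of Lemma 6 go back to Polyak and Tsybakov (1990); see also Bach and Perchet (2016).
- Geometric growth of the information about a planted direction was used for lower bounds by Simchowitz et al. (2018).

## Appendix B. Proof Roadmap

Appendix C collects probabilistic tools. Appendices D and E prove Propositions 2 and 3. Appendix F proves the main result and Corollary 1. Appendix G proves Theorem 2 and Proposition 1.

**Notations.** The letters $c,C$ denote absolute constants that may change from line to line. The constants of Algorithm 1 are chosen in the order $C_2,C_3,C_1$. We identify $\mathbb C^k$ with $\mathbb R^{2k}$. In Algorithm 1, $w_t$ and $N_t$ are the values at the start of round $t$. Their values after step 3, before any reset, are $w_t^+$ and $N_t^+$.

## Appendix C. Concentration and anti-concentration inequalities

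We use Azuma's inequality and three standard facts (see Vershynin, 2018, Chapter 2).

- A product of two subGaussian variables has $\psi_1$-norm at most the product of their subGaussian norms.
- An average of $m$ independent centered variables of $\psi_1$-norm at most $s$ has $\psi_1$-norm at most $Cs/\sqrt m$.
- A sum of $T$ martingale differences of conditional $\psi_1$-norm at most $s$ is at most $Cs\sqrt T\log(2/\delta)$ in absolute value, with probability $1-\delta$. This is Bernstein's inequality, whose proof applies to conditional moment generating functions.

The first lemma shows that small centered noise cannot steer a four-dimensional Gaussian walk toward the origin. It is the reason each step size is listed twice.

**Lemma 1.** There is $c_0>0$ with the following property. Let $Y\sim\mathcal N(0,I_4)$, and let $\xi$ be independent of $Y$ with $\mathbb E\xi=0$ and $\mathbb E|\xi|^3\le c_0$. Then, for all $x\in\mathbb R^4$,
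$$\mathbb E|x+Y+\xi|^{-1}\le\min\{1,|x|^{-1}\}.$$

*Proof.* Let $\phi(x)=\mathbb E|x+Y|^{-1}$. As a convolution of radially decreasing functions, $\phi$ is largest at $0$. Since $\mathbb E|Y|^{-2}=1/2$, we get $\phi\le1$. This gives the first bound.

In $\mathbb R^4$, $\Delta|x|^{-1}=-|x|^{-3}$ in the sense of distributions. The heat equation, Jensen's inequality and $\mathbb E|Y|\le2$ give
$$\phi(x)=|x|^{-1}-\tfrac12\int_0^1\mathbb E|x+\sqrt\tau\,Y|^{-3}\,d\tau\le|x|^{-1}-\tfrac12(|x|+2)^{-3}.$$

Split $|x|^{-1}$ into a smooth part and an integrable part of compact support. This shows that $\|D^k\phi(x)\|\le C(1+|x|)^{-1-k}$ for $k\le2$. Hence
$$|\phi(x+\xi)-\phi(x)-\langle\nabla\phi(x),\xi\rangle|\le C\,\frac{|\xi|^2+|\xi|^3}{(1+|x|)^3}.$$
Indeed, Taylor's formula applies when $|\xi|\le(1+|x|)/2$, and otherwise we bound the three terms separately. Taking expectations, with $c_0$ small, gives the second bound. ∎

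**Lemma 2.** In Algorithm 1,
$$w_{t,j}^+=(I-\eta z_jA_t)w_{t,j}-\eta z_jN_t\,\varepsilon_{t,j},\qquad \varepsilon_t=\beta_t+\xi_t+Y_t. \tag{1}$$
Here $\beta_t$ is determined by the past, and $\|\beta_t\|\le\nu/\sqrt T$. Given the past, $\xi_t$ is centered and independent of $Y_t$. Its component along any unit vector has conditional $\psi_1$-norm at most $C\nu/C_2$.

*Proof.* With expectations conditional on the past, put $\xi_t=\hat g-\mathbb E\hat g$ and $\beta_{t,j}=\mathbb E\hat g_j-A_tw_{t,j}/N_t$. By Definition 3, each of the $2J$ real blocks of $\beta_t$ has norm at most $s/\sqrt{mT}$. This gives the bound on $\beta_t$. Each of the $m$ vectors averaged in step 2 has directional $\psi_1$-norm at most $2Js$. Centering and averaging give $CJs/\sqrt m=C\nu/C_2$. ∎

## Appendix D. Function decrease when the iterates grow

Let $U$ be the number of resets.

**Lemma 3.** With probability at least $1-\delta/2$,
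$$2\eta\sum_t\langle A_t,V_t\rangle\le1-U\log R .$$

*Proof.* Expand (1) and use $\log x\le x-1$. Since $w^*A_tw$ is real for every $w\in\mathbb C^n$,
$$\log\frac{(N_t^+)^2}{N_t^2}\le-2\eta\langle A_t,V_t\rangle-\frac{2\eta}{N_t}\operatorname{Re}\sum_jz_jw_{t,j}^*\varepsilon_{t,j}+50\eta^2\ell^2\big(s^2+\|\varepsilon_t\|^2\big).$$
We always have $N_t\ge1$, with equality initially and after each reset. So the left sides sum to at least $U\log R$.

The middle term is the inner product of $\varepsilon_t$ with a predictable vector of norm at most $10\eta\ell$. By Lemma 2 and Bernstein's inequality, these terms sum to at most $C\eta\ell^2\nu\sqrt T$ with probability $1-\delta/4$.

With probability $1-\delta/4$, all $2Jn$ real coordinates of every $\varepsilon_t$ are at most $C\nu\ell$ in absolute value. Also $s^2\le\nu^2n$, because $m\le n$. So the last terms sum to at most $C\eta^2\ell^4\nu^2JnT$.

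For large $C_3$, the two error sums total at most $1$. ∎

## Appendix E. Escaping time-varying saddle points

### E.1 Reset or localize

In this subsection, $M_{\mathcal I}$ is formed from $B_t=\eta A_t$. These matrices are deterministic.

**Lemma 4.** With probability at least $1-\delta/2$, the following holds for all $a<b$. If there is no reset in rounds $a,\dots,b$, then $\|M_{\{a+1,\dots,b\}}(z)\|\le R$ for all $z\in\mathcal Z_\ell$.

*Proof.* **Removing the bias.** Let $\mathbb Q$ be the law under which, given the past, $Y_t$ has mean $-\beta_t$ and everything else is unchanged. The likelihood ratio of one round has conditional second moment $\exp(\|\beta_t\|^2/\nu^2)\le e^{1/T}$. By Cauchy–Schwarz, every event $F$ satisfies
$$\mathbb P(F)\le\sqrt{e\,\mathbb Q(F)}. \tag{2}$$

**One interval.** Fix $a<b$ and $z\in\mathcal Z_\ell$ with $\|M_{\{a+1,\dots,b\}}(z)\|>R$. Let $j,j'$ be the two indices of $z$. For a unit vector $u$, define the row vectors
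$$c_t=u^*M_{\{t+1,\dots,b\}}(z),\qquad a\le t\le b .$$
Choose $u$ so that $\|c_a\|>R$. We have $c_b=u^*$ and $c_{t-1}=c_t(I-\eta zA_t)$, so no $c_t$ vanishes. Define
$$S_t=(c_tw_{t,j}^+,\ c_tw_{t,j'}^+)\in\mathbb C^2=\mathbb R^4 .$$

Let $\chi_t$ indicate that there is no reset in rounds $a,\dots,t-1$. If $t>a$ and $\chi_t=1$, then (1) gives
$$S_t=S_{t-1}-\eta zN_t\,(c_t\varepsilon_{t,j},\ c_t\varepsilon_{t,j'}).$$
Divide this increment by the predictable scale $\eta|z|N_t\|c_t\|\nu$. Under $\mathbb Q$, the result is a standard Gaussian in $\mathbb R^4$ plus an independent centered vector. By Lemma 2, that vector has third moment at most $c_0$ when $C_2$ is large.

The bound by $|x|^{-1}$ in Lemma 1 is scale invariant. Therefore $\chi_t/|S_t|$ is a $\mathbb Q$-supermartingale. The bound by $1$ in Lemma 1, applied in round $a$, gives
$$\mathbb E_{\mathbb Q}|S_a|^{-1}\le\frac2{\eta\nu R}.$$
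If there is no reset in rounds $a,\dots,b$, then $\chi_b=1$ and $|S_b|\le\sqrt R$. By Markov's inequality, this has $\mathbb Q$-probability at most $2/(\eta\nu\sqrt R)$.

**Union bound.** There are at most $JT^2$ triples $(a,b,z)$. The total $\mathbb Q$-probability of failure is at most
$$2C_3\ell^2JT^2\sqrt{JnT}\;2^{-\ell/2}.$$
This is below $\delta^2/(4e)$ when $C_1$ is large. Now apply (2). ∎

### E.2 Proof of Proposition 2

Since the $B_t$ are symmetric, $\|I-\mathrm iyB_t\|^2=1+y^2\|B_t\|^2$ for real $y$. Hence, for every interval,
$$\|M_{\mathcal I}(\mathrm iy)\|\le\exp\big(y^2/(50\ell^2)\big). \tag{3}$$
For $0\le k\le\ell$, put
$$a_k=1-\frac k{2\ell},\qquad h_k=3(\ell-k)+1,\qquad \Omega_k=\{x+\mathrm iy:\ 0\le x\le a_k,\ |y|\le h_k\}.$$

**Claim.** If $|\mathcal I|\le2^k$, then $\|M_{\mathcal I}\|\le R^3$ on $\Omega_k$.

For $k=0$, we have $\|I-zB_t\|\le2$ on $\Omega_0$. Assume the claim for some $k<\ell$, and let $|\mathcal I|\le2^{k+1}$. Splitting $\mathcal I$ into two halves gives
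$$\|M_{\mathcal I}\|\le R^6\quad\text{on }\Omega_k. \tag{4}$$

*Step 1: interpolation along a line.* Let $\operatorname{Re}z=a_{k+1}$ and $|\operatorname{Im}z|\le h_k-1$. Choose $\ell$ consecutive points of $\mathcal Z_\ell$ on this vertical line so that $z$ lies between the first two. All of them are within $1/(64\ell)$ of $z$.

Rescale so that the nodes are $0,\dots,\ell-1$ and $z$ becomes a point $\tau\in[0,1]$. Then $\prod_{j\ne i}|\tau-j|\le(\ell-1)!$. So the $i$-th Lagrange coefficient has modulus at most $\binom{\ell-1}{i}$. The interpolant of $M_{\mathcal I}$ therefore has norm at most $2^{\ell-1}R=R^2/2$ at $z$.

Every disc of radius $1/(2\ell)$ centered on the segment of nodes lies in $\Omega_k$. By (4) and Cauchy's estimate, $\|M_{\mathcal I}^{(\ell)}\|/\ell!\le R^6(2\ell)^\ell$ on that segment. Apply the usual interpolation remainder formula to each real linear functional of $M_{\mathcal I}$. The error at $z$ is at most
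$$R^6(2\ell)^\ell(64\ell)^{-\ell}=R .$$
Thus $\|M_{\mathcal I}(z)\|\le R^2/2+R\le R^2$.

*Step 2: filling in the rectangle.* Let $z_0=x_0+\mathrm iy_0\in\Omega_{k+1}$. Consider
$$F(z)=R^{(z-\mathrm iy_0)^2}M_{\mathcal I}(z)\quad\text{on}\quad\{x+\mathrm iy:\ 0\le x\le a_{k+1},\ |y-y_0|\le2\}.$$
On this rectangle $|y|\le h_k-1$, and the scalar factor has modulus $R^{x^2-(y-y_0)^2}$.

- On the vertical sides, (3) and Step 1 give $\|F\|\le R\cdot R^2$.
- On the horizontal sides, (4) gives $\|F\|\le R^{-3}\cdot R^6$.

By the maximum principle, $\|M_{\mathcal I}(z_0)\|\le\|F(z_0)\|\le R^3$. This proves the claim.

**Conclusion.** Let $v$ be a real unit vector, and put
$$\Phi(z)=R^{3z^2-8z}\;v^\top M_{\{1,\dots,T'\}}(z)\,v .$$
Since $T'\le2^\ell$, the claim applies on $\Omega_\ell=\{0\le x\le\frac12,\ |y|\le1\}$.

- On $x=0$, (3) gives $|\Phi|\le1$.
- On $x=\frac12$, we have $|\Phi|\le R^{3/4-4+3}\le1$.
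- On $|y|=1$, we have $|\Phi|\le R^{3x^2-8x}\le1$.

So $|\Phi|\le1$ on $\Omega_\ell$. The function $\Phi$ is real on the real axis and $\Phi(0)=1$. Therefore
$$0\ge\Phi'(0)=-8\log R-\sum_tv^\top B_tv .\qquad∎$$

### E.3 Proof of Proposition 3

Work on the events of Lemmas 3 and 4. Our parameters ensure $T\le R$. Since $s^2\le\nu^2n$, they also ensure $T\eta^2s^2\le(5\ell)^{-2}$.

The rounds without a reset form at most $U+1$ maximal stretches. Consider one of them, $\{a,\dots,b\}$. By Lemma 4, Proposition 2 applies to $\eta A_{a+1},\dots,\eta A_b$. The remaining rounds are the first round of each stretch and the reset rounds. In each of these, $\|\eta A_t\|\le1$. Hence
$$-\eta\,\lambda_{\min}\Big(\sum_tA_t\Big)\le(U+1)(8\log R+2)\le9(U+1)\log R .$$
Substituting the resulting lower bound on $U\log R$ into Lemma 3 gives
$$\sum_t\langle A_t,V_t\rangle\le\frac1{18}\lambda_{\min}\Big(\sum_tA_t\Big)+\frac{1+\log R}{2\eta}.$$
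The last term is at most $C\ell^3J^{3/2}s\sqrt{nT/m}\le C\ell^9s\sqrt{nT/m}$. ∎

## Appendix F. Proving the main result

If $\rho r^2>G$, the learner simply plays $0$ and has regret at most $GrT\le\rho r^3T$. Otherwise, replace $f_t(x)$ by $f_t(rx)/(Gr)$. We may then assume $G=r=1$ and $\rho\le1$.

For unit $y$, the vector $2H_ty$ is within $\rho$ of $\nabla f_t(y)-\nabla f_t(-y)$. Thus $\|H_t\|\le3/2$ and $\|A_t\|\le2$.

**Lemma 5 (Sampling).** For each $k\le K$, one can sample $x$ with $\mathbb E(1,x)(1,x)^\top=X_t^k$ and $\|x\|\le\varrho:=\sqrt{2K}$.

*Proof.* By induction on $k$,
$$X_t^k=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma\end{pmatrix}\succeq0,\qquad \operatorname{tr}\Sigma\le k .$$
Diagonalize the positive semidefinite matrix $\Sigma-\mu\mu^\top=\sum_i\sigma_iu_iu_i^\top$. Take $x=\mu+\sum_i\pm\sqrt{\sigma_i}\,u_i$ with independent uniform signs. This has the required moments, and
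$$\|x\|\le\|\mu\|+(\operatorname{tr}\Sigma-\|\mu\|^2)^{1/2}\le\sqrt{2k}.\qquad∎$$

**Lemma 6 (One measurement).** Let $|a|\le1$, $\|y\|\le1$ and $\|Z\|\le\sqrt d$. From two values of $f_t$ if $m=1$, or four if $m\ge2$, one can compute a number $\mathsf M(Z;a,y)$ within $\Lambda/\sqrt{dmT}$ of $Z^\top\Gamma$. Here $\Gamma$ is a random vector whose construction does not involve $Z$, and
$$\|\Gamma\|\le3\Lambda,\qquad \|\mathbb E\Gamma-(ab_t+H_ty)\|\le2\Lambda/\sqrt{mT}.$$

*Proof.* *Case $m\ge2$.* With $h=1/\sqrt{mT}$, take
$$\Gamma=a\nabla f_t(0)+\frac{\nabla f_t(hy)-\nabla f_t(0)}h .$$
This is within $h/2$ of $ab_t+H_ty$, which gives both bounds.

*Case $m=1$.* Let $P_k$ be the Legendre polynomials. For $i\in\{0,1\}$, put
$$\kappa_i(\tau)=\sum_{k<p}(2k+1)P_k^{(i)}(0)P_k(\tau).$$
Let $\tau$ be uniform on $[-1,1]$. By orthogonality, $\mathbb E[\kappa_i(\tau)\pi(\tau)]=\pi^{(i)}(0)$ for every polynomial $\pi$ of degree less than $p$. Also $|\kappa_i|\le p^3$ on $[-1,1]$, because $|P_k|\le1$ there and $|P_k'(0)|\le k$.

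With $h=p^3/\Lambda\le1$, take
$$\Gamma=\big(a\kappa_0(\tau)+\kappa_1(\tau)/h\big)\nabla f_t(h\tau y).$$
The scalar factor is at most $2\Lambda$ in absolute value. Since $p\ge2$, the polynomial in Definition 2 has $\pi(0)=b_t$ and $\pi'(0)=H_ty$. So the bias is at most $2\Lambda G_ph^p\le2\Lambda/\sqrt T$.

*Finite differences.* In both cases, $\Gamma$ is a combination of gradients whose coefficients have total modulus at most $3\Lambda\sqrt{mT}$. Replace each $Z^\top\nabla f_t(x)$ by
$$\frac{f_t(x+uZ)-f_t(x-uZ)}{2u},\qquad u=\frac1{d\sqrt{mT}}.$$
Each replacement has error at most $u^2d^{3/2}/6$. The total error is therefore at most $\Lambda/\sqrt{dmT}$. ∎

**Lemma 7 (Probes).** Given $X_t^{k-1}$, the matrix $A_t^k$ admits probes of size $s=CK\Lambda$. Each probe uses one measurement.

*Proof.* We have $\|A_t^k\|\le2+2\operatorname{tr}X_t^{k-1}\le CK$. For $v=(a,y)$,
$$A_t^kv=\tfrac12(0,\ ab_t+H_ty)+\tfrac12(b_t^\top y)\,e_0-a\langle A_t,X_t^{k-1}\rangle\, e_0 .$$
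Let $Z$ be uniform on $\{\pm1\}^d$, and let $x$ be a fresh sample from Lemma 5 for $X_t^{k-1}$. Return one of the following three vectors, chosen uniformly:
$$\tfrac32\,\mathsf M(Z;a,y)\,(0,Z),\qquad \tfrac32\,\mathsf M(y;1,0)\,e_0,\qquad -3a\varrho^2\,\mathsf M\Big(\frac x\varrho;\frac1\varrho,\frac x{2\varrho}\Big)\,e_0 .$$

We have $\mathbb EZZ^\top=I$ and $\mathbb E\,x^\top(b_t+H_tx/2)=\langle A_t,X_t^{k-1}\rangle$. So, by Lemma 6, the mean is within $CK\Lambda/\sqrt{mT}$ of $A_t^kv$.

Given $\Gamma$, each directional component of the first vector is a product of two subGaussian variables. Its $\psi_1$-norm is thus at most $C\Lambda$. The other two vectors have norm at most $CK\Lambda$. ∎

**Theorem 3.** Under Assumption 1, run Algorithm 2 with confidence parameter $\delta'=\delta/(2K+1)$ in each copy, or play $0$ if $\rho r^2>G$. With probability at least $1-\delta$,
$$\operatorname{Reg}(r)\le C\Lambda Gr\sqrt{\frac{dT}m}\,\log^{11}\frac{dT}\delta+C\rho r^3T\log^{3/2}T .$$
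The method makes at most $2m$ evaluations per round, all in $\mathbb B(2r)$. It plays in $\mathbb B(Cr\sqrt{\log T})$ and stores $\tilde O(d)$ numbers.

*Proof.* The claims on evaluations and plays follow from Lemmas 5–7. Every $X_t^k$ has rank at most $1+2JK$ and can be kept in factored form, which gives the memory bound.

Let $x^\star$ minimize $\sum_tf_t$ on $\mathbb B(1)$. This point is deterministic. Put
$$v=\frac{(1,x^\star)}{\sqrt{1+\|x^\star\|^2}},\qquad D_k=\sum_t\big(\langle A_t,X_t^k\rangle-q_t(x^\star)\big).$$
The definitions of $X_t^k$ and $A_t^k$ give
$$D_k-D_{k-1}=\sum_t\langle A_t^k,V_t^k\rangle,\qquad \sum_tv^\top A_t^kv=-\frac{D_{k-1}}{1+\|x^\star\|^2}. \tag{5}$$

**One copy.** Fix $k$ and put $\Delta_t=\langle A_t^k,V_t^k\rangle-\frac1{18}v^\top A_t^kv$. Condition on the whole schedule $(k_t)$ and on all the randomness of copies $1,\dots,k-1$. Those copies never use anything from copy $k$. So the matrices $A_t^k$ are now deterministic, and the randomness of copy $k$ is still fresh. Proposition 3 and Lemma 7 give, with probability $1-\delta'$,
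$$\sum_{t:\,k_t=k}\Delta_t\le C\ell^9K\Lambda\sqrt{dT/m}.$$

Now remove the conditioning. The number $\Delta_t$ is determined before $k_t$ is drawn, and $|\Delta_t|\le CK$. Apply Azuma's inequality to $\sum_t(1-K\mathbf 1\{k_t=k\})\Delta_t$. Since $K\le C\ell$, we obtain, with probability $1-2\delta'$,
$$\sum_t\Delta_t\le\mathcal E:=C\ell^{11}\Lambda\sqrt{dT/m}.$$

**All copies.** By (5), this inequality reads
$$D_k\le(1-\alpha)D_{k-1}+\mathcal E,\qquad \alpha=\frac1{18(1+\|x^\star\|^2)}\ge\frac1{36}.$$
Since $D_0\le2T$ and $K\ge36\log T$, we get $D_K\le2+36\,\mathcal E$.

**The played points.** Given the past, $q_t(x_t)$ has mean $\langle A_t,X_t^K\rangle$, and its absolute value is at most $CK$. By Azuma's inequality, with probability $1-\delta'$,
$$\sum_t\big(q_t(x_t)-q_t(x^\star)\big)\le D_K+CK\sqrt{T\ell}.$$
Finally, $|f_t(x)-f_t(0)-q_t(x)|\le\rho\|x\|^3/6$. Passing from $q_t$ to $f_t$ therefore costs at most $\rho T(\varrho^3+1)/6$. The failure probabilities total $(2K+1)\delta'=\delta$. Undoing the scaling completes the proof. ∎

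*Proof of Corollary 1.* Move a distance $r$ along a bottom eigenvector of $\nabla^2\bar f(0)$, with the sign that makes the linear term nonpositive. This shows
$$\min_{\mathbb B(r)}\bar f\le\bar f(0)-\psi r^2/2+\rho r^3/6 .$$
Now divide the bound of Theorem 3 by $T$. By the choice of $r$, the two cubic terms total at most $\psi r^2/8$. By the choice of $T$, the remaining term is at most $\psi r^2/8$. ∎

## Appendix G. Lower bounds

### G.1 Proof of Theorem 2(a)

Take $r=1$ and $n=\lfloor d/2\rfloor$. Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^n$, ignoring any spare coordinate. Draw $a,b\sim\mathcal N(0,I_n/n)$ and standard Gaussian $n\times n$ matrices $W_t$, all independently. Put
$$f_t(x)=2x'^\top F_tx'',\qquad F_t=-\gamma ab^\top+\frac{W_t}{\sqrt n},\qquad \gamma^2=\min\Big\{1,\frac{n\log n}{8mT}\Big\}.$$
Condition on the learner's random seed. Let $\mathcal H_t$ be its observations through round $t$, and define the sum of conditional mutual informations
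$$I_t=I(a;\mathcal H_t\mid b)+I(b;\mathcal H_t\mid a).$$
Since $a$ and $b$ are independent, $I(a;\mathcal H_t)+I(b;\mathcal H_t)\le I_t$.

**Information controls overlap.** For a fixed $S\succeq0$ with $\operatorname{tr}S\le1$, we have $\log\mathbb Ee^{nb^\top Sb/4}\le1/2$. If $S$ is instead a function of $\mathcal H_t$, the Donsker–Varadhan inequality gives
$$\mathbb E\,b^\top Sb\le\frac4n\Big(I(b;\mathcal H_t)+\frac12\Big). \tag{6}$$
The same bound holds with $a$ in place of $b$.

**Overlap controls new information.** Each evaluation is a linear functional of $F_{t+1}$. After orthonormalization, round $t+1$ reveals at most $2m$ numbers
$$-\gamma\sqrt n\,a^\top E_jb+\zeta_j .$$
The matrices $E_j$ are Frobenius-orthonormal and determined by $\mathcal H_t$. The $\zeta_j$ are independent standard Gaussians.

Given $b$, all observations are linear Gaussian measurements of $a$. So the posterior of $a$ is Gaussian with covariance at most $I/n$. The Gaussian channel bound and (6) give
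$$I(a;\mathcal H_{t+1}\mid b)-I(a;\mathcal H_t\mid b)\le\frac{\gamma^2}2\,\mathbb E\sum_j\|E_jb\|^2\le\frac{4m\gamma^2}n\Big(I(b;\mathcal H_t)+\frac12\Big).$$
Adding the symmetric inequality yields $1+I_{t+1}\le(1+4m\gamma^2/n)(1+I_t)$. Hence $1+I_t\le\sqrt n$ for all $t\le T$.

**Regret.** For small $c$, the plays satisfy $\|x_t\|^2\le\sqrt n/16$. By (6),
$$\mathbb Ef_t(x_t)\ge-\gamma\,\mathbb E\big[(a^\top x_t')^2+(b^\top x_t'')^2\big]\ge-\gamma\cdot\frac{\sqrt n}{16}\cdot\frac4n\cdot\sqrt n=-\frac\gamma4 .$$
The unit vector $(a/\|a\|,b/\|b\|)/\sqrt2$ has expected loss $-\gamma\,\mathbb E\|a\|\|b\|\le-\gamma/2$ in each round. So the expected regret is at least $\gamma T/4$.

**Truncation.** By Gaussian concentration, the event $\mathcal B=\{\max_t\|F_t\|>7\}$ has probability at most $(T+2)e^{-n/2}$. By Cauchy–Schwarz, it contributes at most $C\sqrt n\,T\sqrt{\mathbb P(\mathcal B)}$ to the expected regret. Since $\gamma\ge1/(5\sqrt T)$, this is at most $\gamma T/8$ when $T\le e^{n/10}$ and $n$ is large.

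Averaging over the seed, some sequence outside $\mathcal B$ forces expected regret at least $\gamma T/8$. Its gradients are bounded by $14$ on the unit ball. Rescaling gives the claim. ∎

### G.2 Proof of Theorem 2(b)

The function $\phi(x)=(1-\|x\|^2)_+^3$ has gradient norm at most $6$ and a $120$-Lipschitz Hessian. For a uniformly random unit vector $v$, let every loss be
$$f(x)=-\frac{\rho r^3}{960}\,\phi\Big(\frac{2(x-rv)}r\Big).$$
This satisfies Assumption 1, and the regret is always nonnegative.

If $f(x)\ne0$, then $\langle v,x\rangle>\frac{\sqrt3}2\|x\|$. For a fixed $x$, this has probability at most $e^{-3d/8}$. Consider the run in which every observation is zero. It involves $(2m+1)T$ points. With probability at least $1/2$, the function $f$ vanishes at all of them. The true run then coincides with this one, and its regret is $\rho r^3T/960$. Averaging over $v$ completes the proof. ∎

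### G.3 Proof of Proposition 1

Let $\theta=\operatorname{arccosh}(3/2)/\sqrt5$, so that $0.43<\theta<0.431$. Put
$$S_1=\theta\begin{pmatrix}1&-2\\-2&-1\end{pmatrix},\qquad S_2=\theta\begin{pmatrix}1&2\\2&-1\end{pmatrix},\qquad S_3=\begin{pmatrix}-1&0\\0&2\end{pmatrix}.$$
Let $H_t$ cycle through the matrices $S_i\oplus I_{d-2}$, spending $\lceil1/\eta\rceil$ rounds on each. Let $f_t(x)=\frac12x^\top H_tx$. Each $S_i$ has an eigenvalue below $-0.9$. Their average has the eigenvalue $(2\theta-1)/3<-0.04$.

As $\eta\to0$, the noiseless map over one period converges, on the first two coordinates, to
$$e^{-S_3}e^{-S_2}e^{-S_1}=\begin{pmatrix}e&0\\0&e^{-2}\end{pmatrix}\begin{pmatrix}1&-1\\-1&2\end{pmatrix}\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$
This matrix has trace $3e^{-2}$ and determinant $e^{-1}$. Its eigenvalues are therefore nonreal, with modulus $e^{-1/2}$. On the remaining coordinates the limit is $e^{-1}I$. So, for small $\eta$, each period contracts a fixed norm by a constant factor. Any product of $k$ consecutive matrices $I-\eta H_t$ thus has norm at most $Ce^{-c\eta k}$.

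For quadratics, the noise $g_t-H_tx_t+Y_t$ is a martingale difference. Its conditional second moment is $\frac{d+1}m\|H_tx_t\|^2+\varsigma^2$. Orthogonality of martingale differences gives
$$\mathbb E\|x_t\|^2\le C\eta\Big(\frac dm\max_{t'<t}\mathbb E\|x_{t'}\|^2+\varsigma^2\Big).$$
If $\eta\le m/(2Cd)$, induction yields $\mathbb E\|x_t\|^2\le2C\eta\varsigma^2$ for all $t$. ∎
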